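# A SQUARE-ROOT LAW FOR REDUNDANCY IN IMAGE INPAINTING WITH HAAR-TYPE TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chan and Shen argued heuristically that their framelet inpainting algorithm becomes more accurate as the tight frame becomes more redundant. We determine the size of this gain for Haar-type frames, in which every thresholded vector is a difference of two pixels. The image consists of $N$ point samples of a piecewise Lipschitz scene with piecewise $C^2$ edges, and the error is averaged over the position and orientation of the scene. Suppose that pixels are lost independently at a fixed rate, that there is no noise, and that the missing pixels are initialized to zero. Then the best worst-case mean squared error of the limit, over Haar-type frames with at most $K$ vectors, $K\ge4N$, has exact order $K^{-1/2}+N^{-2/3}$. For $K/N$ above a constant, the same holds up to a factor $\log(K/N)$ for every mask that hides a fixed fraction of the pixels in holes of bounded width. In these settings no linear method improves on the order $N^{-1/2}$, and no method at all improves on $N^{-2/3}$.

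**Key words.** Tight frame, inpainting, redundancy, minimax rate, maximum principle

## 1. Introduction

Inpainting is the task of filling in an image that is known on only part of its domain. Let $\Omega=(\mathbb Z/n\mathbb Z)^2$ be a grid of $N=n^2$ pixels, and let the mask $\Lambda\subset\Omega$ be the set of known pixels. We want to estimate an image $\mathbf f:\Omega\to[0,1]$ from
$$\mathbf g(x)=\mathbf f(x)+\epsilon(x),\qquad x\in\Lambda, \tag{1.1}$$
where $|\epsilon(x)|\le\varepsilon$ and $\mathbf g(x)\in[0,1]$.

The algorithm of Cai, Chan and Shen [5] expands the current image in a tight frame of $K$ vectors, soft-thresholds the coefficients, synthesizes, and restores the data on $\Lambda$. They proved that it converges. In Section 5.3 of [5] they also asked what is gained from the redundancy $K/N$, and argued that the error should generally fall as it grows. The question is taken up again in [4].

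The error estimates known to us do not settle it. Those of [6, 7] for random masks rest on covering numbers and are not designed to detect a gain from redundancy. For example, for images of bounded variation and a fixed sampling rate, the bound of [6] on the mean squared error has order $N^{-1/4}(\log N)^{3/2}$. The results of [10, 14] compare wavelets with shearlets on a line singularity crossed by a gap.

In this paper we answer the question for *Haar-type* frames, whose thresholded vectors are differences of two pixels. This class contains the single-level directional framelets of [12, 16]. We consider point samples of piecewise Lipschitz scenes with piecewise $C^2$ edges, and we average the error over the placement of the scene on the grid. Suppose that pixels are lost independently at a fixed rate, that $\varepsilon=0$, and that the missing pixels start from zero. We prove that for $K\ge4N$ the best Haar-type frame with at most $K$ vectors gives
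$$\text{worst-case mean squared error}\ \asymp\ K^{-1/2}+N^{-2/3}. \tag{1.2}$$

The error is therefore inversely proportional to the square root of the redundancy, a slope of about 1.5 dB per doubling. At bounded redundancy it has order $N^{-1/2}$, which no linear method can improve. At redundancy $N^{1/3}$ it reaches $N^{-2/3}$, which no method can improve. There are no logarithmic factors in (1.2).

The upper bound uses an explicit undecimated frame with a single threshold. It tolerates bounded noise and holds after an explicit number of iterations. With an extra factor $\log(K/N)$, and for $K/N$ above a constant, it holds for every mask whose holes have bounded width. Thin overlaid text and digital zooming, the two kinds of experiment in [5], give such masks.

The lower bound holds for every mask that hides a fixed fraction of the pixels. It allows arbitrary thresholds, and frames that are not translation invariant or are designed for the mask. When few pixels are lost at random, it extends to all frames whose thresholded vectors have boundedly many nonzero entries. We do not claim (1.2) for frames with arbitrary long vectors.

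Section 2 describes the frames and the image model, and Section 3 recalls the algorithm. The upper bounds are proved in Section 4. The lower bounds and (1.2) are proved in Section 5. Section 6 discusses the mechanism and related work, and Section 7 concludes. A counting lemma is proved in Section 8.

## 2. Frames and Images

In this section we fix the setting. Images and masks are extended periodically to $\mathbb Z^2$. We write $B(x,r)$ for the closed disc and $\mathbf e_x$ for the unit vector at the pixel $x$.

**2.1. Haar-type Tight Frames.** Let $\mathcal A$ be a $K\times N$ matrix with rows $\mathbf a_i$ and $\mathcal A^*\mathcal A=\mathcal I$. Let $\lambda_i\ge0$ be thresholds. A row is *thresholded* if $\lambda_i>0$. Two distinct pixels are *neighbors* if some thresholded row is nonzero at both, and $\deg(x)$ is the number of neighbors of $x$. We call $(\mathcal A,\lambda)$ *Haar-type* if every thresholded row is a multiple of some $\mathbf e_x-\mathbf e_y$.

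Our upper bounds use the following example. For $1\le R\le n^{1/3}$ put
$$V=\{v\in\mathbb Z^2:0<|v|\le R\},\qquad D=|V|/2 .$$
A *half* of $V$ is a subset containing exactly one of each pair $\pm v$. Let $V^+$ be the half where $v_2>0$ or $v_2=0<v_1$. The matrix $\mathcal A_R$ has the rows
$$\frac{\mathbf e_x+\mathbf e_{x+v}}{2\sqrt D},\qquad\frac{\mathbf e_x-\mathbf e_{x+v}}{2\sqrt D},\qquad x\in\Omega,\ v\in V^+ . \tag{2.1}$$
Each $v$ contributes $\mathcal I/D$ to $\mathcal A_R^*\mathcal A_R$. So this is a tight frame, with
$$K=2DN\asymp R^2n^2 .$$
The sums are not thresholded. The differences have threshold $\tau/(2\sqrt D)$, where $\tau>0$ is measured in gray levels.

**2.2. Scenes, Masks and the Error.** Fix a number $M$ larger than a suitable absolute constant. A *scene* is a function $F:\mathbb R^2\to[0,1]$ that vanishes outside $B(0,1/3)$, together with sets $Z\subset\Gamma\subset B(0,1/3)$ satisfying the following conditions.

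1. $\Gamma$ is a union of at most $M$ arcs or closed curves of class $C^2$, each with length and curvature at most $M$. The set $Z$ has at most $M$ points and contains all endpoints.
2. $|F(p)-F(p')|\le M|p-p'|$ whenever the segment $[p,p']$ misses $\Gamma$.
3. If $\nu$ is a unit normal at $p\in\Gamma\setminus Z$, then $|(p'-p)\cdot\nu|\le M|p'-p|^2$ for all $p'\in\Gamma$ with $|p'-p|\le\min\{1,\operatorname{dist}(p,Z)\}/M$.

Thus $\Gamma$ is the set of edges, and $Z$ contains the corners and junctions.

Let $y_0$ be uniform on $[0,n)^2$, and let $O$ be an independent uniform rotation. The placed scene and the image are
$$\widetilde F(y)=\sum_{j\in\mathbb Z^2}F\big(O^{-1}(y-y_0+nj)/n\big),\qquad\mathbf f=\widetilde F|_{\mathbb Z^2}. \tag{2.2}$$
The error of a method with output $\mathbf u$ is
$$\mathcal R(F)=\frac1N\,\mathbb E\sum_{x\in\Omega\setminus\Lambda}|\mathbf u(x)-\mathbf f(x)|^2 . \tag{2.3}$$
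Some averaging over the placement is unavoidable. An edge that runs exactly along a row of pixels can oscillate with bounded curvature and produce any binary pattern on that row.

We consider two kinds of masks.

- In a *random mask*, each pixel is missing independently with probability $q\in(0,q_0]$, where $q_0<1$. The mask is independent of the placement, the frame is chosen before it is drawn, and (2.3) includes the expectation over it.
- A fixed mask is *$w$-dense* if every $w\times w$ block of pixels meets $\Lambda$.

For any fixed mask, $q$ denotes the fraction of missing pixels.

The constants $c,C>0$ depend only on $M$ and on $q_0$ or $w$. Throughout, $n$ exceeds such a constant.

## 3. The Inpainting Algorithm

In this section we recall the iteration of [5] and derive the properties it has for Haar-type frames.

**3.1. The Iteration.** Let $\mathcal P_\Lambda$ be multiplication by the indicator of $\Lambda$, and let $\mathcal T_\lambda$ be soft-thresholding.

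**Algorithm 1** ([5]). *Choose $\mathbf f_0:\Omega\to[0,1]$ equal to $\mathbf g$ on $\Lambda$, and iterate*
$$\mathbf f_{k+1}=\mathcal G\mathbf f_k:=\mathcal P_\Lambda\mathbf g+(\mathcal I-\mathcal P_\Lambda)\mathcal A^*\mathcal T_\lambda(\mathcal A\mathbf f_k).$$

The choice $\mathbf f_0=\mathcal P_\Lambda\mathbf g$ is called the *zero start*. Leaving the low-pass rows unthresholded, as in (2.1), is the variant treated in Section 8 of [5].

Write $\operatorname{clip}(\beta,\lambda)$ for the point of $[-\lambda,\lambda]$ nearest to $\beta$. Soft-thresholding subtracts this number from $\beta$. Since $\mathcal A^*\mathcal A=\mathcal I$,
$$(\mathcal G\mathbf u)(x)=\mathbf u(x)-\sum_i\mathbf a_i(x)\operatorname{clip}(\langle\mathbf a_i,\mathbf u\rangle,\lambda_i),\qquad x\notin\Lambda. \tag{3.1}$$
The right side involves only $x$ and its neighbors.

**3.2. Algorithm 1 as an Order-Preserving Iteration.** The first lemma will be used for the lower bound.

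**Lemma 3.1.** *For a Haar-type frame, the iterates from the zero start converge to an image $\mathbf f^\star$ with values in $[0,1]$. Let $\mathbf g\le\mathbf g'$ be two sets of data, with limits $\mathbf u$ and $\mathbf u'$. Then $\mathbf u\le\mathbf u'$, and for $x\notin\Lambda$,*
$$\mathbf u'(x)-\mathbf u(x)\le\max\{\mathbf u'(z)-\mathbf u(z):z\text{ is a neighbor of }x\}, \tag{3.2}$$
*where an empty maximum is $0$.*

*Proof.* A row $\pm a(\mathbf e_x-\mathbf e_z)$ with $a\ge0$ contributes $-a\operatorname{clip}(a(\mathbf u(x)-\mathbf u(z)),\lambda_i)$ to (3.1). This is nondecreasing in $\mathbf u(z)$ and has slope at least $-a^2$ in $\mathbf u(x)$. Since $\sum_i\mathbf a_i(x)^2=1$, the map $\mathcal G$ preserves order, both in $\mathbf u$ and in $\mathbf g$.

We have $\mathcal G\mathbf 0=\mathcal P_\Lambda\mathbf g\ge\mathbf 0$ and $\mathcal G\mathbf 1\le\mathbf 1$. So the iterates increase to a fixed point, which is nondecreasing in $\mathbf g$. It lies below every $\mathbf v\ge\mathbf 0$ with $\mathcal G\mathbf v\le\mathbf v$.

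Let $\mu$ be the right side of (3.2), and suppose that (3.2) fails. Form $\mathbf v$ from $\mathbf u'$ by lowering its value at $x$ to $\mathbf u(x)+\mu$. Let $\mathcal G'$ be the map for the data $\mathbf g'$. Away from $x$ we have $\mathcal G'\mathbf v\le\mathcal G'\mathbf u'=\mathbf v$. At $x$ and its neighbors we have $\mathbf v\le\mathbf u+\mu$. Since (3.1) commutes with adding constants, $(\mathcal G'\mathbf v)(x)\le\mathbf v(x)$ as well. Hence $\mathbf u'\le\mathbf v$, a contradiction. □

For the upper bound we need the iterates to be nearly stationary at every pixel. We use the following case of the main theorem of Cominetti, Soto and Vaisman [9].

**Theorem 3.2.** *Let $\mathbf C$ be a bounded convex subset of a normed space, and let $\mathcal S:\mathbf C\to\mathbf C$ be nonexpansive. If $\mathbf u_0\in\mathbf C$ and $\mathbf u_{k+1}=\frac12(\mathbf u_k+\mathcal S\mathbf u_k)$, then $\|\mathbf u_k-\mathcal S\mathbf u_k\|\le2\operatorname{diam}(\mathbf C)/\sqrt{\pi k}$ for $k\ge1$.*

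Put
$$\psi(\beta)=\operatorname{clip}(\beta/\tau,1),\qquad\sigma=(\log n)^{-2},\qquad k_0=6\big(D/(\tau\sigma)\big)^2 .$$

**Lemma 3.3.** *For the frame $\mathcal A_R$, Algorithm 1 converges from every start. If $\mathbf u$ is the limit, or an iterate $\mathbf f_k$ with $k\ge k_0$, then $\mathbf u$ takes values in $[0,1]$, equals $\mathbf g$ on $\Lambda$, and satisfies*
$$\Big|\sum_{v\in V}\psi\big(\mathbf u(x)-\mathbf u(x+v)\big)\Big|\le\sigma,\qquad x\notin\Lambda. \tag{3.3}$$

*Proof.* Let $\mathbf C$ be the set of images with values in $[0,1]$ that equal $\mathbf g$ on $\Lambda$, and let $\mathcal S=2\mathcal G-\mathcal I$. By (3.1), for $x\notin\Lambda$,
$$(\mathcal S\mathbf u)(x)=\frac1{2D}\sum_{v\in V}\operatorname{median}\{\mathbf u(x)-\tau,\ \mathbf u(x+v),\ \mathbf u(x)+\tau\}.$$
Each median lies between $\mathbf u(x)$ and $\mathbf u(x+v)$. So $\mathcal S$ maps $\mathbf C$ to itself, and it is nonexpansive in the maximum norm.

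The sum in (3.3) equals $(2D/\tau)(\mathbf u-\mathcal S\mathbf u)(x)$, so Theorem 3.2 gives (3.3). It also shows that every cluster point of the iterates is a fixed point. The distance to a fixed point does not increase, so the sequence converges. □

## 4. Error Analysis of Algorithm 1

In this section the frame is $\mathcal A_R$, and $\mathbf u$ is as in Lemma 3.3. We show that $\mathbf u(x)$ is controlled by the data on one side of a line, even if the line passes at distance of order $1/R$ from $x$. Since (3.3) is invariant under a change of sign, every upper bound for $\mathbf u$ below has a corresponding lower bound under the same conditions on the mask.

**4.1. A One-Sided Maximum Principle.** We begin by summing (3.3) over a set of pixels.

**Lemma 4.1.** *Let $V'$ be a half of $V$. Let $A\subset\mathbb Z^2\setminus\Lambda$ be finite, with $\mathbf u>t$ on $A$. Then*
$$\#\{(z,v)\in A\times V':\mathbf u(z+v)\le t\}\le2\,\#\{(z,v)\in A\times V':z-v\notin A,\ \mathbf u(z-v)>t-\tau\}+\sigma|A|.$$

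*Proof.* Let $E^\pm$ be the set of $(z,v)\in A\times V'$ with $z\pm v\notin A$. Each maximal progression in $A$ with step $v$ has a first and a last element, so $|E^+|=|E^-|$.

Sum (3.3) over $A$. The terms joining two points of $A$ cancel, because $\psi$ is odd. Adding $|E^+|-|E^-|=0$ gives
$$\sum_{E^+}\big[1+\psi(\mathbf u(z)-\mathbf u(z+v))\big]\le\sum_{E^-}\big[1-\psi(\mathbf u(z)-\mathbf u(z-v))\big]+\sigma|A|.$$
Every bracket lies in $[0,2]$. One on the left is at least $1$ if $\mathbf u(z+v)\le t$. One on the right vanishes if $\mathbf u(z-v)\le t-\tau$. □

Fix $\gamma\in(0,1]$, to be chosen in Section 4.2. For an integer $\ell\ge1$, call a pixel $z$ *$\ell$-anchored* if, for at least $\gamma D$ vectors $v\in V^+$, one of $z+v,\dots,z+\ell v$ is known. The next lemma will be used away from edges.

**Lemma 4.2.** *There is an integer $C_1=C_1(\gamma)$ with the following property. Let $\ell\le\gamma/(2\sigma)$, and suppose that every pixel of $B=B(x,C_1\ell^3R)$ is $\ell$-anchored. Then*
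$$\mathbf u(x)\le\max_{\Lambda\cap B}\mathbf g+C_1\ell^2\tau .$$

*Proof.* Put $I=C_1\ell^2$. If the claim fails, choose $t<\mathbf u(x)$ with $\mathbf g\le t-I\tau$ on $\Lambda\cap B$. The sets
$$A_i=\{z\in\mathbb Z^2:|z-x|\le i\ell R,\ \mathbf u(z)>t-i\tau\},\qquad0\le i\le I,$$
increase with $i$ and contain no known pixel. In (3.3) at $x$, each neighbor outside $A_1$ contributes $1$, and each other neighbor contributes at least $-1$. Hence $|A_1|\ge D$.

Let $i\le I-2$ and $z\in A_i$, and walk from $z$ in one of its anchoring directions $v$. Within $\ell$ steps we meet a pixel where $\mathbf u\le t-(i+1)\tau$. The pixel $z'$ just before the first such one lies in $A_{i+1}$. Each pair $(z',v)$ arises from at most $\ell$ choices of $z$. Lemma 4.1, applied to $A_{i+1}$, therefore gives
$$\gamma D|A_i|/\ell\le2D|A_{i+2}\setminus A_{i+1}|+\sigma|A_{i+1}|.$$
Since $\sigma\le\gamma/(2\ell)$, it follows that $|A_{i+2}|\ge(1+\gamma/(4\ell))|A_i|$. Thus
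$$D\big(1+\gamma/(4\ell)\big)^{(C_1\ell^2-2)/2}\le|A_I|\le9(C_1\ell^3R)^2 .$$
As $D\asymp R^2$, this is false for every $\ell\ge1$ once $C_1$ is large. □

Near an edge we run a similar argument inside a thin strip. Fix a unit vector $\nu$ and a half $V_\nu$ of $V$ on which $v\cdot\nu\ge0$. For $h>0$ put
$$m_h=\#\{v\in\mathbb Z^2:|v|\le R,\ |v\cdot\nu|\le h/2\}.$$
Consider a rectangle with side $\min\{h,R\}/2$ parallel to $\nu$ and other side $R/2$. It contains at most $m_h$ pixels, since their differences from any one of them are counted by $m_h$. Averaging over translates of this rectangle, and covering by them, we obtain
$$m_h\ge\tfrac14R\min\{h,R\},\qquad\#\big(\mathbb Z^2\cap S\cap B(y,iR)\big)\le Ci^2m_h \tag{4.1}$$
for every $y$, every $i\ge1$, and every strip $S$ of width $h$ with normal $\nu$. The constant here is absolute.

Call $z$ *$h$-covered* if $z+v$ is known for at least $\gamma m_h$ vectors $v\in V_\nu$ with $v\cdot\nu\le h/2$. Let $d$ be an affine function with gradient $-\nu$. We think of $d$ as the depth below an edge.

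**Lemma 4.3.** *There is an integer $C_2=C_2(\gamma)$ with the following property. Let $z_0$ be a pixel with $h\le d(z_0)<2h$ and $\mathbf u(z_0)>t$, and let $B=B(z_0,C_2R)$. Suppose that*

- *$\mathbf g\le t-C_2\tau$ on $\Lambda\cap B\cap\{d\ge h/2\}$, and*
- *every pixel of $B\cap\{h\le d<2h\}$ is $h$-covered.*

*Then some pixel $z_1\in B$ has $d(z_1)\ge2h$ and $\mathbf u(z_1)>t-C_2\tau$.*

*Proof.* Suppose not. Then the increasing sets
$$A_i=\{z\in\mathbb Z^2:|z-z_0|\le iR,\ d(z)\ge h,\ \mathbf u(z)>t-i\tau\},\qquad0\le i\le C_2,$$
lie in the strip $\{h\le d<2h\}$. They contain no known pixel.

For $i<C_2$, apply Lemma 4.1 to $A_i$ and $V_\nu$ at the level $t-i\tau$. By the two hypotheses, its left side is at least $\gamma m_h|A_i|$. In a pair counted on its right side we have $d(z-v)\ge d(z)$, so $z-v\in A_{i+1}\setminus A_i$. Since $\sigma\le\gamma/2$ and $m_h\ge1$,
$$\tfrac14\gamma m_h|A_i|\le\#\{(z,v)\in A_i\times V_\nu:z-v\in A_{i+1}\setminus A_i\}.$$

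For $i=0$ this gives $|A_1|\ge\gamma m_h/4$. By (4.1), each pixel of $A_{i+1}\setminus A_i$ occurs in at most $Cm_h$ pairs. Hence $|A_{i+1}|\ge(1+c\gamma)|A_i|$ with an absolute constant $c$. But (4.1) also gives $|A_i|\le Ci^2m_h$. These estimates are incompatible at $i=C_2$ if $C_2$ is large. □

Thus a value that is too high forces another at a greater depth. We iterate until Lemma 4.2 applies. Fix an integer $\ell_0$, also to be chosen in Section 4.2, and put $H=2C_1\ell_0^3R$. For a pixel $x$, a unit vector $\nu$ and $0<h\le H$, let
$$d(y)=h-(y-x)\cdot\nu,\qquad h_j=2^jh,$$
and let $J\ge0$ be the least integer with $h_J\ge H$. We denote by $E(x,\nu,h)$ the following pair of conditions on the mask.

- **(E1)** For $0\le j<J$, every pixel of $B(x,(j+1)C_2R)\cap\{h_j\le d<2h_j\}$ is $h_j$-covered.
- **(E2)** Every pixel of $B(x,JC_2R+H)$ is $\ell_0$-anchored.

**Proposition 4.4.** *For a sufficiently large constant $C_3$, put*
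$$W(x,\nu,h)=\Big\{y:\ d(y)\ge\frac h2,\ \ |y-x|\le C_3R\log\frac{4\min\{d(y),H\}}h\Big\}.$$
*If $E(x,\nu,h)$ holds, then*
$$\mathbf u(x)\le\max_{\Lambda\cap W(x,\nu,h)}\mathbf g+C\tau\log(4H/h).$$

*Proof.* For large $C_3$, the set $W=W(x,\nu,h)$ contains $B(x,(j+1)C_2R)\cap\{d\ge h_j/2\}$ for every $j<J$. It also contains $B(x,JC_2R+H)\cap\{d\ge H/2\}$.

Suppose that $\mathbf u(x)>\max_{\Lambda\cap W}\mathbf g+(JC_2+C_1\ell_0^2)\tau$. Start at $x$, and apply Lemma 4.3 with $h_j$ whenever the current pixel has depth in $[h_j,2h_j)$ with $j<J$. Each application moves the pixel by at most $C_2R$, lowers the level $t$ by $C_2\tau$, and increases $j$. A pixel with index $j$ is therefore reached in at most $j$ steps, and (E1) supplies the covering hypothesis.

After at most $J$ steps we reach a pixel $z\in B(x,JC_2R)$ with
$$d(z)\ge H,\qquad\mathbf u(z)>\max_{\Lambda\cap W}\mathbf g+C_1\ell_0^2\tau .$$
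Since $B(z,H/2)\subset W$, this contradicts (E2) and Lemma 4.2. □

**4.2. Known Pixels in Thin Rectangles.** It remains to see how often $E(x,\nu,h)$ holds. A rectangle thinner than a pixel can miss a $w$-dense mask entirely. The next lemma, proved in Section 8, shows that this is rare for every such mask.

**Lemma 4.5.** *Let $\Lambda$ be $w$-dense, and let $Q\subset\mathbb R^2$ be a fixed rectangle with sides $a\ge b$, where $b\le32w$. Let $x$ be uniform in $\Omega$, and let $O$ be an independent uniform rotation. Except with probability $C/(ab)$, the rectangle $x+OQ$ contains at most $8ab$ pixels and at least $ab/(16w^2)$ known pixels.*

**Lemma 4.6.** *The constants $\gamma$ and $\ell_0$ can be chosen so that the following holds for $1/R\le h\le H$.*

*(a) Let the mask be random, and condition on $x\notin\Lambda$. For $\ell_0\le\ell<n/(2R)$, a given pixel fails to be $\ell$-anchored with probability at most $e^{-c\ell R^2}$. For every $\nu$, the condition $E(x,\nu,h)$ fails with probability at most $Ce^{-cRh}$.*

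*(b) Let the mask be $w$-dense, and let $R\ge32w$. Then $\ell_0=1$, and every pixel is $1$-anchored. For independent uniform $x$ and $\nu$, the condition $E(x,\nu,h)$ fails with probability at most $C/(Rh)$. It never fails if $h\ge32w$.*

*Proof.* (a) The number $D'$ of primitive vectors in $V^+$ is at least $c_0D$, with $c_0$ absolute. Take $\gamma=\min\{c_0/2,(1-q_0)/8\}$. For distinct primitive $v$, the progressions $z+v,\dots,z+\ell v$ are disjoint in $\Omega$. Each contains at least $\ell-1$ pixels other than $x$. So the probability that at least half of them miss $\Lambda$ is at most
$$2^{D'}q_0^{(\ell-1)D'/2}\le e^{-c\ell R^2},$$
provided that $\ell\ge\ell_0$ and $\ell_0$ is large.

There are $(m_h-1)/2$ candidates in the definition of an $h$-covered pixel. If $m_h\ge6$, at least $m_h/4$ of them differ from $x$. By Chernoff's inequality, a pixel fails to be $h$-covered with probability at most $Ce^{-cm_h}$. By (4.1), $m_{h_j}\ge c2^jRh$ for $j<J$, and $E(x,\nu,h)$ fails with probability at most
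$$C\sum_{j<J}(j+1)^2m_{h_j}e^{-cm_{h_j}}+C(J+1)^2R^2e^{-cR^2}.$$
Since $J\le C\log(2R)$ and $1\le Rh\le CR^2$, this is at most $Ce^{-cRh}$ with a smaller $c$.

(b) A rectangle with sides $a,b\ge4w$ contains at least $ab/(64w^2)$ known pixels and at most $Cab$ pixels. In particular, every pixel is $1$-anchored if $\gamma$ is small.

Fix $j<J$ and put $b=\min\{h_j,R\}$. Tile the plane, starting from $x$, by rectangles with side $b/8$ parallel to $\nu$ and other side $R/8$. For each pixel $z$ in (E1), the set
$$z+\{v\in\mathbb R^2:|v|\le R,\ 0<v\cdot\nu\le h_j/2\}$$
contains a tile. These tiles belong to a family of at most $C(j+1)$ tiles whose positions relative to $(x,\nu)$ are fixed. Also, $m_{h_j}$ is at most the number of pixels in the $2R\times\min\{h_j,2R\}$ rectangle centered at $x$ and aligned with the tiles.

Suppose that every tile in the family contains at least $cRb$ known pixels, and that the last rectangle contains at most $CRb$ pixels, with constants depending only on $w$. Then the $j$-th condition in (E1) holds for small $\gamma=\gamma(w)$. These counts always hold if $h_j\ge32w$. Otherwise, by Lemma 4.5, they fail with probability at most $C(j+1)/(2^jRh)$. Summing over $j$ completes the proof. □

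**4.3. Upper Bounds.** We can now estimate the error.

**Theorem 4.7.** *Run Algorithm 1 with the frame $\mathcal A_R$, where $1\le R\le n^{1/3}$, and with any $\tau>0$. Let the output be the limit or an iterate $\mathbf f_k$ with $k\ge k_0$. The following bounds hold for every scene $F$.*

*(a) For a random mask,*
$$\mathcal R(F)\le Cq\,\big(K^{-1/2}+\tau^2+\varepsilon^2\big).$$

*(b) For a $w$-dense mask and $R\ge32w$,*
$$\mathcal R(F)\le C\big(K^{-1/2}\log(K/N)+\tau^2+\varepsilon^2\big).$$

*Proof.* We work in pixel units, and write $\Gamma$ and $Z$ also for the placed sets. Each arc is a union of boundedly many Lipschitz graphs. Hence the $h$-neighborhood of $\Gamma$ has area at most $Cnh$ per period, and area at most $Crh$ in a disc of radius $r$.

For a fixed rotation, the position of a pixel $x$ relative to the scene is uniform, with density $1/N$. Let $h$ be its distance from $\Gamma$. In case (a) we condition on $x\notin\Lambda$, which produces the factor $q$. Note that $|\mathbf u-\mathbf f|\le1$ and $R^2/n\le1/R$.

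*Pixels near an edge.* Let $h\le H$, and let $p$ be a nearest point of $\Gamma$. For a large constant $C_4$, discard the positions where
$$h<C_4/R\qquad\text{or}\qquad\operatorname{dist}(p,Z)<C_4R\log(4H/h).$$
The first set has area at most $Cn/R$. Splitting the second according to $h\asymp2^{-j}H$ bounds its area by $C\sum_j2^{-j}H\cdot R(j+1)\le CR^2\le Cn/R$.

At a remaining position, $\nu=(p-x)/h$ is normal to $\Gamma$ at $p$, and $d(y)=(p-y)\cdot\nu$. By condition 3 of Section 2.2, the convex set
$$U=\Big\{y:\ |y-p|\le\frac{\min\{n,\operatorname{dist}(p,Z)\}}M,\ \ d(y)>\frac{M|y-p|^2}n\Big\}$$
misses $\Gamma$. Every $y\in W(x,\nu,h)$ satisfies
$$|y-p|\le CR\min\Big\{\sqrt{d(y)/h},\ \log(4H/h)\Big\}. \tag{4.2}$$
Since $h\ge C_4R^2/n$, it follows that $x\in W(x,\nu,h)\subset U$ when $C_4$ is large. Condition 2 then shows that $\widetilde F$ differs from $\mathbf f(x)$ by at most $C(R/n)\log(4H/h)$ on $W(x,\nu,h)$. If $E(x,\nu,h)$ holds, Proposition 4.4 gives
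$$|\mathbf u(x)-\mathbf f(x)|\le\varepsilon+C(\tau+R/n)\log(4H/h).$$
The integral of $\log^2(4H/h)$ over these positions is at most $CnH\le CN$. So they contribute at most $C(\varepsilon^2+\tau^2+R^2/n^2)$ when $E(x,\nu,h)$ holds.

The failure of $E(x,\nu,h)$ is controlled by Lemma 4.6. In case (b), once the point of the scene is fixed, the average over pixels and rotations makes $x$ and $\nu$ independent and uniform, as that lemma requires. Both failure bounds decrease in $h$. By the area estimate, their contributions are at most
$$\frac Cn\int_0^\infty e^{-cRh}\,dh\le\frac C{nR}\qquad\text{and}\qquad\frac Cn\int_0^{32w}\min\Big\{1,\frac1{Rh}\Big\}\,dh\le\frac{C\log R}{nR},$$
respectively.

*Pixels away from the edges.* Let $h>H$. In case (b), Lemma 4.2 with $\ell=1$ gives $|\mathbf u(x)-\mathbf f(x)|\le\varepsilon+C(\tau+R/n)$.

In case (a), put
$$\ell_1=\min\big\{\lfloor(h/(2C_1R))^{1/3}\rfloor,\ \lceil C_5\log n\rceil\big\}\ge\ell_0,$$
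with $C_5$ large. For large $n$ we have $\ell_1\le\gamma/(2\sigma)$ and $\ell_1<n/(2R)$. For each $\ell\in[\ell_0,\ell_1]$, the disc in Lemma 4.2 misses $\Gamma$. Hence
$$|\mathbf u(x)-\mathbf f(x)|\le\varepsilon+C\ell^3(\tau+R/n),$$
except with probability $C\ell^6R^2e^{-c\ell R^2}\le Ce^{-c'\ell R^2}$. Using the least $\ell$ for which this estimate holds, we bound the expected squared error by
$$C(\varepsilon^2+\tau^2+R^2/n^2)+Ce^{-c'\ell_1R^2}.$$
The average of the last term over the positions is at most
$$CRe^{-cR^2}/n+Cn^{-2}\le C/(nR^2). \tag{4.3}$$

Finally, $R^2/n^2\le1/(nR)\asymp K^{-1/2}$. □

In [5] a pixel is a local average of the scene rather than a point value. The gain from redundancy persists for such images.

**Theorem 4.8.** *Let $F$ be a scene with $Z=\emptyset$ that is the indicator of a region bounded by $\Gamma$. Replace the image in (2.2) by $\mathbf f(x)=\int\phi(y)\widetilde F(x+y)\,dy$, where $0\le\phi\le M$, $\int\phi=1$, and $\phi$ is supported in $B(0,1)$. Then, in the setting of Theorem 4.7(a),*
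$$\mathcal R(F)\le Cq\,\big(N^{1/2}/K+\tau^2+\varepsilon^2\big).$$

*Proof.* Pixels farther than $2H$ from $\Gamma$ are treated as before. There is no Lipschitz term now, and (4.3) has the required order, because $1/(nR^2)\asymp N^{1/2}/K$.

For any other pixel $x$, let $p$ be a nearest point of $\Gamma$. Let $\nu$ be the inward normal there, and put $s=(x-p)\cdot\nu$. The function
$$\Phi(t)=\int_{t+y\cdot\nu\ge0}\phi(y)\,dy$$
is nondecreasing and Lipschitz, and it is constant on each side of $[-1,1]$. By condition 3, for $|y-p|\le n/M-1$ the value $\mathbf f(y)$ lies between the two numbers $\Phi\big((y-p)\cdot\nu\pm C(1+|y-p|^2)/n\big)$.

Let $C_4/R\le h\le H$. On $W(x,\nu,h)$ we have $(y-p)\cdot\nu=s+h-d(y)$, and (4.2) still holds. So $\mathbf f\le\Phi(s+h)$ there when $C_4$ is large. Likewise $\mathbf f\ge\Phi(s-h)$ on $W(x,-\nu,h)$. Both sets contain $x$. Thus, except with probability $Ce^{-cRh}$,
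$$|\mathbf u(x)-\mathbf f(x)|\le\Phi(s+h)-\Phi(s-h)+\varepsilon+C\tau\log(2R).$$
For $h<C_4/R$ this statement is trivial after enlarging $C$.

If $|s|\ge2$, take $h=|s|/2$, so that the difference of the values of $\Phi$ vanishes. If $|s|<2$, use all $h\le H$ and the Lipschitz bound on $\Phi$. Apart from the terms in $\varepsilon$ and $\tau$, the expected squared error is at most $Ce^{-cR|s|}$ in the first case and $CR^{-2}$ in the second. Integrate over the positions, and note that $nH\log^2(2R)\le CN$. □

## 5. Lower Bounds

In this section $\varepsilon=0$. We bound $\sup_F\mathcal R(F)$ from below by averaging over simple scenes.

For $|t|\le n/8$, let $F_t$ be the indicator of $[-\frac18,\frac18]\times[-\frac14,\frac tn]$. Let $\mathbf f^t$ be its image, and let $\mathbf u^t$ be the output of the method. Put
$$\nu=O(0,1)^T,\qquad S=y_0+O[-n/8,n/8]^2,\qquad s(z)=(z-y_0)\cdot\nu .$$
As $t$ increases, a pixel $z\in S$ changes from $0$ to $1$ at $t=s(z)$. The other pixels of $\Omega$ do not change. We have
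$$\sup_F\mathcal R(F)\ge\frac4{nN}\,\mathbb E\sum_{z\in\Omega}e(z),\qquad e(z)=\int_{-n/8}^{n/8}|\mathbf u^t(z)-\mathbf f^t(z)|^2\,dt, \tag{5.1}$$
where the output is taken to equal the data on $\Lambda$.

Call a pixel *central* if it lies within $n/32$ of $y_0$. For each pixel this event has a fixed positive probability and is independent of $\nu$. Differences of pixels are represented by shortest vectors of $\mathbb Z^2$. For a central pixel and a pixel of $S$, this is their difference within $S$. We shall use the elementary bounds
$$\mathbb P(|v\cdot\nu|\le\delta)\le\frac\delta{|v|},\qquad\sum_{v\in Y}\frac1{|v|}\le C|Y|^{1/2}\quad\text{for finite }Y\subset\mathbb Z^2\setminus\{0\}. \tag{5.2}$$

**5.1. Haar-type Frames.** By (3.2), a missing pixel can change only together with one of its neighbors. That neighbor usually lies off the edge, so it changes at the wrong time. The difficulty is that one wrong neighbor might serve many correct pixels. We show that its error grows in proportion to their number.

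**Lemma 5.1.** *Fix a mask and a Haar-type frame, and let the output be the limit $\mathbf f^\star$ from the zero start. For every $\Delta\ge1$,*
$$\mathbb E\sum_{z\in\Omega}e(z)\ge c\,\Delta^{-1/2}\,\#\{x\in\Omega\setminus\Lambda:\deg(x)\le\Delta\},$$
*with an absolute constant $c$.*

*Proof.* Let $a\in(0,1)$ be a small absolute constant, and put
$$\delta^2=\frac a{64\Delta},\qquad\theta=\frac{16\delta^2}a=\frac1{4\Delta}.$$
Call $\nu$ *generic* if no nonzero $v\in\mathbb Z^2$ has both $|v|\le a/\delta$ and $|v\cdot\nu|\le2\delta$. By (5.2), this fails with probability at most $Ca\le1/4$.

Let $X$ be the set of central missing pixels $x$ with $\deg(x)\le\Delta$ such that
$$|(z-x)\cdot\nu|>\theta|z-x|\quad\text{for every neighbor }z\text{ of }x. \tag{5.3}$$
For each pixel of degree at most $\Delta$, condition (5.3) fails with probability at most $\Delta\theta=1/4$. It therefore suffices to prove, for every placement with generic $\nu$, that
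$$\sum_ze(z)\ge\delta|X|/32. \tag{5.4}$$

Call $x\in X$ *accurate* if $e(x)<\delta/16$. We may assume that at least half of $X$ is accurate, since otherwise (5.4) holds. By Lemma 3.1, $\mathbf u^t$ is nondecreasing in $t$. So an accurate pixel satisfies
$$\mathbf u^{s(x)-\delta}(x)<\tfrac14,\qquad\mathbf u^{s(x)+\delta}(x)>\tfrac34 .$$
By (3.2), some neighbor $z$ increases by more than $1/2$ over the same interval. Assign $x$ to one such $z$, and put $T(z)=\inf\{t:\mathbf u^t(z)\ge1/2\}$. Since $0\le\mathbf u^t\le1$,
$$|T(z)-s(x)|\le\delta. \tag{5.5}$$

We claim that $e(z)\ge k\delta/4$ if $k\ge1$ pixels are assigned to $z$. Summing this over $z$ proves (5.4).

By (5.5), these $k$ pixels lie in a strip of width $2\delta$. By genericity they are more than $a/\delta$ apart. As $2\delta\le a/(2\delta)$, their coordinates along the strip are at least $a/(2\delta)$ apart.

Suppose first that $z\in S$. If $k\ge2$, one assigned pixel $x$ has
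$$|x-z|\ge\frac{(k-1)a}{4\delta}\ge\frac{ka}{8\delta},$$
and (5.3) gives $|s(x)-s(z)|\ge2k\delta$. If $k=1$, the same inequality follows from genericity when $|x-z|\le a/\delta$, and from (5.3) otherwise. In both cases (5.5) gives $|T(z)-s(z)|\ge k\delta$. For $t$ strictly between $T(z)$ and $s(z)$, the error at $z$ is at least $1/2$. Hence $e(z)\ge k\delta/4$.

Suppose next that $z\notin S$. Then $\mathbf f^t(z)$ is identically $0$ or identically $1$, while $|T(z)|\le n/16$. So $e(z)\ge n/64$. The assigned pixels are central, so $(k-1)a/(2\delta)\le n/16$. Therefore $k\delta\le\delta+n/512\le n/16$, and the claim follows again. □

**Theorem 5.2.** *For every Haar-type frame with $K$ rows and any thresholds, the limit from the zero start satisfies*
$$\sup_F\mathcal R(F)\ge\begin{cases}c\,q\,K^{-1/2}&\text{for a random mask},\\ c\,q^{3/2}K^{-1/2}&\text{for every fixed mask}.\end{cases}$$

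*Proof.* The degrees sum to at most $2K$. So at least half of all pixels have degree at most $4K/N$. For a fixed mask with $q>0$, at least half of the missing pixels have degree at most $4K/(qN)$. Apply Lemma 5.1 with these values of $\Delta$, and use (5.1). □

**5.2. Other Frames and Other Methods.** For random masks, a simpler argument applies to all frames with short thresholded vectors.

**Proposition 5.3.** *Let the mask be random. Suppose that every thresholded row of a tight frame has at most $L$ nonzero entries, where $L\ge1$, and put $\Delta=2L^2K/N$. Then every iterate from the zero start, and any limit of these iterates, satisfies*
$$\sup_F\mathcal R(F)\ge c\,q(1-q)^\Delta L^{-1}K^{-1/2}.$$

*Proof.* The degrees sum to at most $L^2K$, so at least half of the pixels $x$ have $\deg(x)\le\Delta$. With probability at least $q(1-q)^\Delta$, such a pixel is missing and all its neighbors are known. By (3.1), the output at $x$ then depends only on the values at those neighbors.

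Let $x$ be central, and put $\delta=c\Delta^{-1/2}$. By (5.2), with probability at least $1/2$ every neighbor $z$ has $|(z-x)\cdot\nu|>\delta$. In that case $\mathbf u^t(x)$ is constant for $|t-s(x)|<\delta$, whereas $\mathbf f^t(x)$ changes from $0$ to $1$. So $e(x)\ge\delta/2$, and (5.1) applies. □

If $L$ is bounded and $q\le1/(2\Delta)$, this matches Theorem 4.7(a). It also shows that, for fixed $q$ and the zero start, the B-spline framelets of [5] with a fixed number of levels cannot improve on the order $N^{-1/2}$.

The next proposition identifies the two ends of the range in (1.2).

**Proposition 5.4.** *Let the mask be random or fixed.*

*(a) Every method that is linear in $\mathbf g$ for each mask has $\sup_F\mathcal R(F)\ge cqN^{-1/2}$.*

*(b) Every method has $\sup_F\mathcal R(F)\ge cqN^{-2/3}$.*

*Proof.* The distributions of scenes used below do not depend on the mask, so we may fix the mask.

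(a) The error at a missing pixel $x$ is $\sum_z\mu(z)\mathbf f(z)$, where $\mu(x)=-1$. Put $P(j)=\sum_z\mu(z)e^{2\pi ij\cdot z/n}$. By Parseval's identity, the mean square of the error over $y_0$ is
$$\sum_{j\in\mathbb Z^2}|P(j)|^2\,|\widehat{F_t}(O^{-1}j)|^2 .$$
The sum of $|P(j)|^2$ over $j\in[n,2n)^2$ is $N\sum_z\mu(z)^2\ge N$. Moreover,
$$|\widehat{F_t}(\xi)|=\Big|\frac{\sin(\pi\xi_1/4)}{\pi\xi_1}\Big|\,\Big|\frac{\sin(\pi\xi_2(t/n+1/4))}{\pi\xi_2}\Big| .$$
For $j\in[n,2n)^2$ and $\xi=O^{-1}j$, we have $|\xi_1|\le1$ with probability at least $c/n$. On that event the mean square over $t$ is at least $c/n^2$. So the mean squared error at $x$ is at least $cN/n^3=cN^{-1/2}$.

(b) Fix a nonzero smooth function $\beta$, supported in $(0,1)$, with $0\le\beta\le1$. Let $l=an^{1/3}$, with $a$ small. In pixel units, choose at least $cn/l$ disjoint intervals of length $l$ in the middle half of the top side of the rectangle $F_0$. Over each interval, independently with probability $1/2$, add to the rectangle a bump with profile $(l^2/n)\beta(\cdot/l)$. All the resulting functions are scenes. Each bump has area $a^3\int\beta$.

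Two pixels in one bump would differ by a vector $v$ with $|v|\le2l$ and $|v\cdot\nu|\le l^2/n$. By (5.2), no such nonzero vector exists with probability at least $1-Ca^3\ge1/2$. For each such $\nu$, the expected number of missing pixels in the bump regions is at least $cqn^{2/3}$. Given the placement, the value of each of these pixels is a fair bit independent of all the data. Its expected squared error is therefore at least $1/4$. Dividing by $N$ proves the claim. □

**5.3. The Square-Root Law.** Let $\mathcal R^\star(K)$ be the infimum of $\sup_F\mathcal R(F)$ over all Haar-type frames with at most $K$ rows and all thresholds. Here the image is given by (2.2), there is no noise, and the output is the limit of Algorithm 1 from the zero start.

**Theorem 5.5.** *(a) For a random mask and every $K\ge4N$,*
$$c\,q\,\big(K^{-1/2}+N^{-2/3}\big)\le\mathcal R^\star(K)\le C\,q\,\big(K^{-1/2}+N^{-2/3}\big).$$

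*(b) For every $w$-dense mask and every $K\ge CN$,*
$$c\,q^{3/2}\big(K^{-1/2}+N^{-2/3}\big)\le\mathcal R^\star(K)\le C\big(K^{-1/2}+N^{-2/3}\big)\log(K/N).$$

*Proof.* The lower bounds follow from Theorem 5.2 and Proposition 5.4(b). For the upper bounds, take $\tau=N^{-1/3}$, and let $R$ be the largest integer not exceeding $n^{1/3}$ for which $\mathcal A_R$ has at most $K$ rows. Such an $R$ exists because $\mathcal A_1$ has $4N$ rows, and in case (b) it is at least $32w$. Then $1/(nR)\asymp K^{-1/2}+N^{-2/3}$, and Theorem 4.7 applies. □

In the setting of part (a), redundancy of order $N^{1/3}$ is thus both necessary and sufficient for a Haar-type frame to match, up to a constant, the best of all inpainting methods.

## 6. Remarks on the Results

**6.1. What Redundancy Provides.** The explanation proposed in [5] is that a redundant synthesis operator has a large kernel, which absorbs part of the thresholding error. The size of the kernel alone cannot be decisive. If every row is repeated, and rows and thresholds are divided by $\sqrt2$, then the kernel grows while (3.1) is unchanged.

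For Haar-type frames, the proofs show which additional rows are useful. They are those that compare a pixel with other pixels lying almost exactly along the edge. For a typical direction, $D$ lattice vectors can come within about $D^{-1/2}$ of a line through the origin, and no closer. An edge of length $n$ then leaves about $nD^{-1/2}$ pixels undecided, which is a fraction $K^{-1/2}$ of the image.

The gain stops when the bending of the edge over a distance $R$, of order $R^2/n$, reaches the resolution $1/R$. Thresholding is essential to it: by Proposition 5.4(a), linear shrinkage cannot improve on $N^{-1/2}$ in any frame.

**6.2. Relation to Earlier Work.** Directional framelets with two-point high-pass filters were constructed by Li, Chan, Shen, Hsu and Tseng [16], and with arbitrarily many directions by Han, Li and Zhuang [12]. The frame (2.1) is an equal-weight variant of these. Boykov and Kolmogorov [3] showed that larger neighborhoods make a graph cut a better approximation of Euclidean length. Our results concern instead the error of the restored image.

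The exponent $2/3$ for $C^2$ edges is classical in boundary estimation [15], and Proposition 5.4(b) adapts the usual construction with independent bumps. The same parabolic scaling underlies curvelets [8] and the shearlet inpainting theorems of [10, 14]. Our upper bound makes no use of sparse approximation. The bounds in [6, 7] apply to larger classes of images and need no averaging over the placement, so they are not contained in ours.

For small $\tau$, condition (3.3) says roughly that each missing pixel is a median of its neighbors. Median filters for denoising are analyzed in [1]. Wide median stencils for curvature motion appear in [18], and the need for wide stencils in monotone schemes goes back to Motzkin and Wasow [17]. Theorem 5.2 is in that spirit. The growth arguments in Lemmas 4.2 and 4.3 are modeled on density estimates for minimal surfaces [11]. The variance calculation in Section 8 follows the Fourier method of [2, 13].

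## 7. Conclusions and Perspectives

For Haar-type frames and randomly placed piecewise smooth scenes, we have determined how the error of the algorithm of [5] depends on redundancy. With exact point samples and the zero start, the order is $K^{-1/2}+N^{-2/3}$ for random masks at a fixed loss rate. It is the same up to a logarithm for masks that hide a fixed fraction of the pixels in holes of bounded width.

Several questions remain. We do not know whether the logarithm in Theorem 5.5(b) is needed. Our constants deteriorate as $q_0\to1$ or $w\to\infty$, so very sparse data are not covered. For frames with long thresholded vectors, our bounds do not determine the best dependence on $K$. Finally, we have not optimized the constants or measured the gain numerically at practical image sizes.

## 8. Appendix

Here we prove Lemma 4.5. We first let the rectangle have a continuously distributed position, and then attach it to a pixel.

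**8.1. A Variance Estimate.** Let $Q$ have sides $a\ge b$ with $b\le64w$, and let $y$ be uniform on $[0,n)^2$. For a periodic function $\varphi:\mathbb Z^2\to[-1,1]$, put
$$X_\varphi=\sum_{z\in\mathbb Z^2\cap(y+OQ)}\varphi(z),\qquad\widehat\varphi(\xi)=\frac1N\sum_{z\in\Omega}\varphi(z)e^{-2\pi i\xi\cdot z}.$$
Parseval's identity gives
$$\mathbb EX_\varphi^2=\sum_{\xi\in n^{-1}\mathbb Z^2}|\widehat\varphi(\xi)|^2\,I(\xi),\qquad I(\xi)=\mathbb E\,|\widehat{1_Q}(O^{-1}\xi)|^2 .$$

In coordinates along the sides of $Q$, we have $|\widehat{1_Q}(\eta)|\le\min\{a,|\eta_1|^{-1}\}\min\{b,|\eta_2|^{-1}\}$. On the circle $|\eta|=|\xi|$, the mean squares of the two factors are at most $Ca/|\xi|$ and $Cb/|\xi|$. At each point of this circle, one of the factors is at most $\sqrt2/|\xi|$. Hence
$$I(\xi)\le C\min\{ab^2/|\xi|,\ a/|\xi|^3\},\qquad\xi\ne0 .$$

The sum of $|\widehat\varphi|^2$ over each cell $j+[-\frac12,\frac12)^2$, $j\in\mathbb Z^2$, is at most $1$. So the cells with $j\ne0$ contribute at most
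$$C\sum_{j\ne0}\min\{ab^2/|j|,\ a/|j|^3\}\le Cab .$$
For $\varphi=1$, the central cell contributes only the square of the mean. The number $X_1$ of pixels in the rectangle therefore satisfies
$$\mathbb E(X_1-ab)^2\le Cab. \tag{8.1}$$

Let $\varphi_0$ be the moving average of $1_\Lambda$ over $w\times w$ blocks, and take $\varphi=1_\Lambda-\varphi_0$. Then $|\widehat\varphi(\xi)|\le Cw|\xi|\,|\widehat{1_\Lambda}(\xi)|$. So the central cell contributes at most $Cw^2ab^2\le Cab$, and $\mathbb EX_\varphi^2\le Cab$.

Since the mask is $w$-dense, $\varphi_0\ge w^{-2}$. The rectangle thus contains at least $w^{-2}X_1-|X_\varphi|$ known pixels. By Chebyshev's inequality, except with probability $C/(ab)$,
$$y+OQ\ \text{ contains at most }2ab\text{ pixels and at least }ab/(4w^2)\text{ known pixels.} \tag{8.2}$$

**8.2. Proof of Lemma 4.5.** Let $Q^-$ and $Q^+$ be the rectangles concentric with $Q$ whose sides are halved and doubled. Let $Q^0$ be the translate of $Q^-$ centered at the origin. Let $\mathcal B$ be the set of $(y,O)$ for which the counterpart of (8.2) fails for $Q^-$ or for $Q^+$. Then $\mathbb P(\mathcal B)\le C/(ab)$.

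If $y\in x+OQ^0$, then
$$y+OQ^-\subset x+OQ\subset y+OQ^+ .$$
So if the conclusion of the lemma fails at $(x,O)$, then $(y,O)\in\mathcal B$ for every $y\in x+OQ^0$.

Let $\pi_0$ be the probability of this failure, and let $X^0$ be the number of pixels in $y+OQ^0$. Integrate over $y\in x+OQ^0$, and average over $x$ and $O$. Since $Q^0=-Q^0$, this gives
$$\frac{ab}4\,\pi_0\le\mathbb E\big[X^01_{\mathcal B}\big]\le\frac{ab}4\,\mathbb P(\mathcal B)+\Big(\mathbb E\big(X^0-\tfrac{ab}4\big)^2\Big)^{1/2}\mathbb P(\mathcal B)^{1/2}\le C,$$
by (8.1) for $Q^0$. Hence $\pi_0\le C/(ab)$. □
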